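# The Length of Iterated Admissibility in Games on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated admissibility removes all weakly dominated strategies, round after round. We determine how many rounds this takes in turn-based multiplayer games on graphs with win/lose objectives. On a finite graph with prefix-independent objectives, 2ℓ rounds suffice, where ℓ is the largest number of distinct states on a run. This bound does not depend on the number of players, and it is optimal up to an additive constant when that number is unbounded. For safety objectives on finitely branching infinite graphs, the number of players is decisive. Two players need at most ω·2 rounds. Three or more players, on a recursive graph, need at most ω₁^CK rounds, the first non-recursive ordinal. Both bounds are attained on pushdown graphs, where the winning coalition problem is undecidable for two players and Σ¹₁-complete for three. We also show that iterated admissibility is not definable in monadic second-order logic, even on finite trees.

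## 1 Introduction

Multiplayer games on graphs model systems whose components pursue their own objectives. To predict what these components will do, one may discard every weakly dominated strategy, then every strategy that has become dominated, and so on. The strategies that remain are *iteratively admissible*. Berwanger [4] carried this notion over to games of infinite duration. Brenguier, Raskin and Sassolas [5] showed that on finite graphs with Muller objectives it can be analysed in polynomial space.

We ask how long the elimination lasts. The number of rounds measures how deeply the players must reason about each other, and it also affects the prediction itself. Suppose that player 1 chooses between two subgames, and that the elimination eventually shows him to be a sure winner in both. If it does so sooner in the first, he discards the second while it still looks uncertain. If it does so at the same round, he keeps both. This makes no difference to him, but it may decide whether player 2 wins.

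Our main results are the following. All graphs are finitely branching, and ℓ is the largest number of distinct states on a run.

| Graphs | Objectives | Players | Upper bound on rounds | Lower bound |
|---|---|---|---|---|
| finite | prefix-independent | any number | $2\ell$ | $2\ell-7$, Büchi objectives |
| countable | safety | two | $\omega\cdot2$ | $\omega\cdot2$, pushdown graph |
| recursive | safety | three or more | $\omega_1^{CK}$ | $\omega_1^{CK}$, pushdown graph |

The first line replaces the bound $|P|\cdot|V|$ of [5], for players $P$ and states $V$, by at most $2|V|$. It needs no regularity or measurability assumption.

The other two lines concern the algorithm that [5] gives for safety games, which repeatedly removes dominated transitions. Each of its rounds is definable in monadic second-order logic (MSO), and is therefore effective on pushdown graphs [12]. Nevertheless, there is a three-player pushdown game on which it does not stop at any recursive ordinal. The third player of that game wins every run and never discards a strategy; without a third player, $\omega\cdot2$ rounds always suffice. Deciding whether some iteratively admissible profile has prescribed winners and losers in a pushdown safety game is undecidable for two players and $\Sigma^1_1$-complete for three.

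It is remarked without proof in [5] that strategy logic cannot express unbounded iterated dominance. We prove the stronger statement that MSO cannot, even for two-player safety games on finite trees.

**Related work.** Values, shifting and Lemma 2.4 come from [4]. Propositions 3.4 and 4.2 adapt characterizations from [5]; we prove them because we need other hypotheses. Assume-admissible synthesis [6] uses a single round of elimination. Ewerhart [9] bounded the number of rounds for finite zero-sum extensive games by the number of outcomes. Transfinite eliminations were studied by Lipman [10], and by Apt and Simon [2] for well-founded extensive games, using a specially chosen order of elimination. We know of no earlier study of iterated admissibility on pushdown graphs.

Comparing the stages at which two events occur is a known source of non-regularity for inflationary fixed points [8], and freezing cellular automata can likewise simulate counter machines [13]. Our upper bound $\omega_1^{CK}$ uses a reflection argument familiar from non-monotone inductive definitions [14].

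**Organization of the paper.** Section 2 gives the definitions. Section 3 treats safety objectives. Section 4 proves the bound for prefix-independent objectives on finite graphs, and Section 5 gives the example that matches it. Section 6 derives bounds for weak objectives.

## 2 Definitions

### 2.1 Multiplayer games

**Definition 2.1 (Game).** A *game* $G$ consists of:

- a finite set $P$ of players;
- a countable set of states $V=\biguplus_{i\in P}V_i$, where player $i$ *owns* the states of $V_i$;
- a set of edges $E\subseteq V\times V$, such that each state has at least one and finitely many successors;
- a winning condition $\mathrm{Win}_i\subseteq V^\omega$ for each player $i$.

A *history* is a finite path and a *run* is an infinite path. For $F\subseteq E$, we write $F(s)$ for the successors of $s$ through $F$, and we speak of $F$-histories and $F$-runs. The *payoff* $\mathrm{pay}_i(\rho)$ is $1$ if $\rho\in\mathrm{Win}_i$ and $-1$ otherwise.

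A *strategy* of player $i$ from $s$ chooses a successor for each history that starts in $s$ and ends in $V_i$. A path from $s$ is *compatible* with the strategy if it follows these choices. A *profile* has one strategy per player, and its *outcome* is the run compatible with all of them. We write $\sigma[h\leftarrow\sigma']$ for the strategy that plays like $\sigma'$ on histories with prefix $h$, and like $\sigma$ elsewhere.

### 2.2 Winning conditions

A condition is *prefix-independent* if every run has the same payoff as its suffixes. Büchi, parity and Muller conditions are examples.

A *safety* condition asks to avoid a set $\mathrm{Bad}_i$ of states. Except in Section 6, we assume that $\mathrm{Bad}_i$ is closed under successors. As in [5], this is obtained by recording in the state which players have lost.

A safety game is *recursive* if $V$ and the sets $V_i$ and $\mathrm{Bad}_i$ are decidable, and the list of successors of a state is computable. It is a *pushdown* game if its graph is the configuration graph of a pushdown system, and membership in $V_i$ and $\mathrm{Bad}_i$ depends only on the control state.

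### 2.3 Admissibility

**Definition 2.2 (Elimination).** Let $S^0_i(s)$ be the set of all strategies of player $i$ from $s$. A strategy $\sigma\in S^\alpha_i(s)$ is *dominated* if some $\sigma'\in S^\alpha_i(s)$ wins against every $\tau\in\prod_{j\ne i}S^\alpha_j(s)$ against which $\sigma$ wins, and against at least one more. The set $S^{\alpha+1}_i(s)$ consists of the strategies of $S^\alpha_i(s)$ that are not dominated. At limit ordinals we take intersections.

Let $S^\alpha(s)=\prod_iS^\alpha_i(s)$. The *length* of $G$ is the least $\alpha$ such that $S^{\alpha+1}(s)=S^\alpha(s)$ for all $s$. A superscript $*$ refers to this final stage, and the profiles of $S^*(s)$ are *iteratively admissible*.

In [5], one strategy covers all initial states, which amounts to taking the product over $s$.

We write $O^\alpha(s)$ for the set of outcomes of $S^\alpha(s)$, and $O^\alpha$ for the union of these sets. A run is in $O^\alpha(s)$ exactly when, for each $i$, it is compatible with some strategy of $S^\alpha_i(s)$. A history is *$\alpha$-feasible* if it is a prefix of a run of $O^\alpha$.

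### 2.4 Decision problem

**Winning coalition problem [5].** Given a game, a state $s$ and sets $W,L\subseteq P$, is some run of $O^*(s)$ winning for every player of $W$ and losing for every player of $L$?

### 2.5 Values

For a non-empty $X\subseteq\{-1,0,1\}$, let $\bigsqcup X$ be the element of $X$ if $X$ is a singleton, and $0$ otherwise. This operation is associative. A non-empty set of payoffs is determined by its image under $\bigsqcup$.

**Definition 2.3 (Value).** Let $h$ be an $\alpha$-feasible history compatible with $\sigma\in S^\alpha_i(s)$. We set
$$\mathrm{val}^\alpha(\sigma,h)=\bigsqcup\{\mathrm{pay}_i(\rho)\mid \rho\in O^\alpha \text{ extends } h \text{ and is compatible with }\sigma\}.$$
The *value* $\mathrm{val}^\alpha_i(h)$ is the maximum of $\mathrm{val}^\alpha(\sigma,h)$ over all such $\sigma$.

**Lemma 2.4 (after [4]).** *In any game and for any ordinal $\alpha$:*

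(a) *If $\sigma,\sigma'\in S^\alpha_i(s)$ are both compatible with $h$, then $\sigma[h\leftarrow\sigma']\in S^\alpha_i(s)$.*

(b) *A strategy $\sigma\in S^\alpha_i(s)$ is in $S^{\alpha+1}_i(s)$ if, and only if, $\mathrm{val}^\alpha(\sigma,h)=\mathrm{val}^\alpha_i(h)$ for every $\alpha$-feasible $h$ compatible with $\sigma$.*

*Proof.* We first show that (a) implies (b) at the same stage. If $\mathrm{val}^\alpha(\sigma,h)<\mathrm{val}^\alpha(\sigma',h)$, then the first number is $-1$ or the second is $1$. In both cases $\sigma[h\leftarrow\sigma']$ dominates $\sigma$.

Conversely, assume that $\sigma$ attains the value everywhere, and that against some $\tau$ it loses while $\sigma'$ wins. The two outcomes split after a history $h$ ending in $V_i$, towards $ht$ and $ht'$ respectively. We have $\mathrm{val}^\alpha(\sigma,h)\le0\le\mathrm{val}^\alpha(\sigma',h)$, so both are $0$. Hence some $\tau^1$ makes $\sigma$ win through $ht$, and some $\tau^2$ makes $\sigma'$ lose through $ht'$. By (a), the profile $\tau^1[ht'\leftarrow\tau^2]$ is available, and it does both. So $\sigma'$ does not dominate $\sigma$.

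Item (a) is clear at $0$ and passes to limits. Let $\sigma,\sigma'\in S^{\alpha+1}_i(s)$ be compatible with $h$, and let $\sigma''=\sigma[h\leftarrow\sigma']$, which is in $S^\alpha_i(s)$. At extensions of $h$, it has the same $\alpha$-value as $\sigma'$. At other histories it has the same $\alpha$-value as $\sigma$, because either $h$ is not $\alpha$-feasible or $\mathrm{val}^\alpha(\sigma,h)=\mathrm{val}^\alpha(\sigma',h)$. By (b), $\sigma''\in S^{\alpha+1}_i(s)$. ∎

## 3 Safety objectives

This section proves three theorems.

**Theorem 3.1.** *Every two-player safety game has length at most $\omega\cdot2$, and some two-player pushdown safety game has exactly this length. The winning coalition problem for two-player pushdown safety games is undecidable, but hyperarithmetical.*

**Theorem 3.2.** *Every recursive safety game has length at most $\omega_1^{CK}$, and some three-player pushdown safety game has exactly this length. The winning coalition problem for pushdown safety games is $\Sigma^1_1$-complete. Hardness holds for this one game, with the initial state as the only input.*

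**Theorem 3.3.** *Consider two-player safety games on finite binary trees with a loop on each leaf. No MSO sentence holds in exactly those where some iteratively admissible outcome from the root is losing for player 2.*

### 3.1 Dominance of transitions

We continue the algorithm of [5] through the ordinals, starting from $E^0=E$. In the graph $(V,E^\alpha)$, let $v^\alpha_i(s)$ be $1$ if player $i$ has a winning strategy from $s$, $-1$ if no run from $s$ is winning for him, and $0$ otherwise. Then:

**(V1)** $v^\alpha_i(s)$ is $\max_{t\in E^\alpha(s)}v^\alpha_i(t)$ if $s\in V_i$, and $\bigsqcup_{t\in E^\alpha(s)}v^\alpha_i(t)$ otherwise.

The set $E^{\alpha+1}$ keeps the edges $(s,t)\in E^\alpha$ for which $v^\alpha_i(s)=v^\alpha_i(t)$, where $i$ owns $s$. The other edges of $E^\alpha$ are *removed at stage $\alpha$*. At limits we take intersections. Every state keeps a successor, by (V1) and finite branching.

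By (V1), a non-zero value at stage $\alpha$ propagates along the edges of $E^{\alpha+1}$. A state of value $1$ is not bad, and a value $-1$ cannot be improved by removing edges. Hence:

**(V2)** If $v^\alpha_i(s)\neq0$, then $v^\beta_i(t)=v^\alpha_i(s)$ for every $\beta\ge\alpha$ and every $t$ reachable from $s$ in $E^{\alpha+1}$.

We say that player $i$ *wins* (respectively *dies*) at $s$ at stage $\alpha$ if $\alpha$ is the first stage where his value at $s$ is $1$ (respectively $-1$). A removed edge leaves a state where its owner has won, or enters a state where he has died. So the maximum in (V1) may also be taken over all of $E(s)$.

**Proposition 3.4.** *The set $O^\alpha$ is the set of $E^\alpha$-runs. The length of the game is the least $\alpha$ with $E^{\alpha+1}=E^\alpha$.*

*Proof.* We show by induction that $\sigma\in S^\alpha_i(s)$ if, and only if, for all $\beta<\alpha$, the strategy $\sigma$ chooses an edge of $E^{\beta+1}$ at every compatible $E^\beta$-history. The cases of $0$ and of limits are immediate.

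Assume the equivalence at $\alpha$. Every strategy that uses only $E^\alpha$ is then in $S^\alpha_i(s)$, and every strategy of $S^\alpha_i(s)$ uses $E^\alpha$ at compatible $E^\alpha$-histories. So $O^\alpha$ is the set of $E^\alpha$-runs, and $\mathrm{val}^\alpha_i(h)$ is the value $v_i^\alpha$ of the last state of $h$.

A strategy that decreases this value at $h$ does not attain the value at $h$. A strategy that never decreases it attains it everywhere. Indeed, from value $1$ all compatible runs stay at value $1$, and from value $0$ the other players can keep the value non-negative; such runs avoid $\mathrm{Bad}_i$. Lemma 2.4(b) gives the equivalence at $\alpha+1$. Both claims follow. ∎

### 3.2 Timers and races

We write values as pairs $(v_1,v_2)$. For $a,b\in\{-1,0,1\}$ we define a state $[a,b]$ whose value is $(a,b)$ at all stages.

- If $a,b\neq0$, it is a sink, bad for the players with value $-1$.
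- If $b\ne0$, then $[0,b]$ belongs to player 2 and has successors $[1,b]$ and $[-1,b]$.
- The state $[a,0]$ belongs to player 1 and has successors $[a,1]$ and $[a,-1]$.

In all our constructions, these sinks are the only bad states.

The following *timers* are variants of the centipede game. Here $\{i,j\}=\{1,2\}$, and the initial cases are $D^1_0=[-1,0]$, $D^2_0=[0,-1]$, $A^i_0=[1,1]$ and $K'_0=[1,-1]$.

| State | Owner | Successors | Behaviour |
|---|---|---|---|
| $D^i_{n+1}$ | $j$ | $D^j_n$, $D^i_0$ | $i$ dies at stage $n+1$; $j$ keeps value $0$ |
| $A^i_{n+1}$ | $j$ | $A^j_n$, $[0,0]$ | $j$ wins at stage $n$; $i$ wins at stage $n+1$ |
| $B_n$ | 2 | $D^2_n$, $[1,0]$ | 1 wins at stage $n+1$; 2 keeps value $0$ |
| $K_n$ | 1 | $K'_n$, $[0,0]$ | 1 wins at stage $n$; 2 dies at stage $n+1$ |
| $K'_{n+1}$ | 2 | $K_n$, $D^2_n$ | 1 wins and 2 dies at stage $n+1$ |

The last column follows from (V1) by induction on $n$. In each row the owner removes one edge, at stage $n$. This edge leads to $D^j_n$, $[0,0]$, $D^2_n$, $[0,0]$ and $D^2_n$ respectively, and its target has value $0$ for the other player.

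We define two *races*. The state $R(x,y)$ belongs to player 1 and has successors $A^1_x$ and $B_y$. The state $Q(x,y)$ belongs to player 2 and has successors $D^2_x$ and $K_y$.

**Lemma 3.5.** *The races reach their final values at a finite stage. If $x\le y$, the final value of $R(x,y)$ is $(1,1)$ and that of $Q(x,y)$ is $(1,-1)$. If $x>y$, they are $(1,0)$ and $(0,-1)$.*

*Proof.* Player 1 wins at $A^1_x$ at stage $x$, and at $B_y$ at stage $y+1$. So he removes the edge to $B_y$ exactly when $x\le y$. If this edge stays, player 2 keeps value $0$ at $R(x,y)$.

Player 2 dies at $D^2_x$ at stage $x$, and at $K_y$ at stage $y+1$. So he removes the edge to $D^2_x$ exactly when $x\le y$. If this edge stays, player 1 keeps value $0$ at $Q(x,y)$. ∎

*Proof of Theorem 3.3.* Unfold the races into trees. An MSO sentence yields a deterministic bottom-up tree automaton [16]. This automaton reaches the same state on $A^1_y$ and $A^1_x$ for some $y<x$, so it does not distinguish $R(y,y)$ from $R(x,y)$. By Lemma 3.5, player 2 wins all iteratively admissible outcomes of the first game, and loses one of the second. ∎

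On these trees a strategy is a set of nodes, so formulas of strategy logic [7] translate into MSO. Theorem 3.3 therefore applies to that logic too.

### 3.3 Checking counter machines

Consider a nondeterministic machine with two counters, initially zero. Each transition increments a counter, decrements it, or tests that it is zero. A *trace* is a sequence of transitions whose control states match, starting from the initial one.

For a trace $w\delta$, let $n^+$ and $n^-$ be the numbers of increments and decrements in $w$ of the counter used by $\delta$. Let $(x,y)$ be $(1,0)$ if $\delta$ is an increment, $(n^+,n^-)$ if it is a decrement, and $(n^-+1,n^+)$ if it is a zero test. We call $w\delta$ *faulty* if $x\le y$. A trace is a *computation* of the machine exactly when it has no faulty prefix. We write $R_{w\delta}$ and $Q_{w\delta}$ for $R(x,y)$ and $Q(x,y)$.

A pushdown system with the trace on its stack can implement these races. The control state records the kind of timer and which letters it counts. The system pops until it finds a counted letter, and then takes one step of the timer; at the bottom of the stack it enters the timer of index $0$. The additional states have one successor and are not bad, so they have the same values as that successor at every stage.

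### 3.4 Two players

Throughout this subsection, $P=\{1,2\}$ and $\{i,j\}=P$.

**Lemma 3.6.** *If $v^\alpha(s)\ne(0,0)$, then $v^{\alpha+1}(s)=v^*(s)$.*

*Proof.* Let $v^\alpha_i(s)\neq0$, and consider the states reachable from $s$ in $E^{\alpha+1}$. By (V2), player $i$ removes no more edges there. The removals of player $j$ do not change his own values, since a winning strategy or a winning run can be chosen so that his moves preserve his value. So $v^{\alpha+2}=v^{\alpha+1}$ on these states, and nothing changes afterwards. ∎

**Lemma 3.7.** *Players die only at finite stages.*

*Proof.* Otherwise, let $\alpha$ be the first infinite stage at which some player $j$ dies. By König's lemma, each state with $v^\alpha_j=-1$ has a bound on the number of steps that its $E^\alpha$-runs take to reach $\mathrm{Bad}_j$. Among the states where $j$ dies at stage $\alpha$, choose $s$ with the least bound. It is not bad, so its $E^\alpha$-successors have smaller bounds, and $j$ died there at finite stages. By Lemma 3.6, their values are final from some finite stage $n$.

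At each stage before $\alpha$, the owner of $s$ has the same value at $s$ as at these successors. His value at $s$ is thus constant from $n$ up to, but excluding, $\alpha$. If he removes an edge $(s,t)$ at a stage $\beta$ with $n<\beta<\alpha$, he must therefore die at $t$ at stage $\beta$, and so $\beta$ is finite.

As $s$ has finitely many edges, $E^m(s)=E^\alpha(s)$ for some finite $m\ge n$. Then $v^m_j(s)=-1$ by (V1), a contradiction. ∎

**Proposition 3.8.** *The length is at most $\omega\cdot2$.*

*Proof.* By Lemma 3.7, an edge can be removed at an infinite stage only from a state where its owner has value $1$ at that stage.

We first show that $v^\omega(s)=v^*(s)$ unless $v^*(s)=(1,1)$. Let $Z$ be the set of states with $v^*_j=1$ and $v^*_i\neq1$. A state of $Z\cap V_i$ loses no edge at an infinite stage, so by (V1) all its $E^\omega$-successors are in $Z$. A state of $Z\cap V_j$ has an $E^*$-successor in $Z$, again by (V1). So player $j$ can stay in $Z$ in the graph $(V,E^\omega)$, and $v^\omega_j=1$ on $Z$. With Lemma 3.7, this proves the claim.

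Now let $U$ be the set of states with value $(0,0)$ at all stages before $\omega\cdot2$. Assume that a value in $U$ changes later, for the first time at stage $\alpha$. Some player $i$ then wins at some $u\in U$ at that stage. The edges from $U$ are the same in $E^\alpha$ and in $E^\omega$.

Let $t\notin U$ be the target of such an edge. By Lemma 3.6, it reaches its final value before $\omega\cdot2$. This value is not $(1,1)$, for otherwise the owner of the source would have won before $\omega\cdot2$. Hence $v^\alpha(t)=v^\omega(t)$.

A winning strategy of $i$ from $u$ in $E^\alpha$ therefore either stays in $U$, or leaves it through a state with $v^\omega_i=1$. This gives $v^\omega_i(u)=1$, a contradiction.

So every state reaches its final value before $\omega\cdot2$, and no edge is removed at stage $\omega\cdot2$. ∎

**Example 3.9.** Let $L_n$ belong to player 2, with successors $D^2_n$ and $L'_n$. Let $L'_n$ belong to player 1, with successors $[0,0]$ and $L_{n+1}$. The run along this ladder is winning for both players.

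At each finite stage the ladder has value $(0,0)$, because player 1 can leave it for $[0,0]$, and player 2 can leave it for $D^2_n$ with $n$ large. The only edge from the ladder removed at stage $n$ is the one to $D^2_n$. At stage $\omega$, player 1 wins on the ladder and removes his edges to $[0,0]$. Player 2 then wins at stage $\omega+1$.

Let $M_0=L_0$. For $n\geq1$, let $M_n$ have successors $M_{n-1}$ and $[0,0]$, and belong to player 2 if $n$ is odd and to player 1 otherwise. As for the timers $A^i_n$, the edge from $M_n$ to $[0,0]$ is removed at stage $\omega+n$. This game can be implemented with a single counter, and it has length $\omega\cdot2$.

**Proposition 3.10.** *The winning coalition problem is undecidable for two-player pushdown safety games, with $W=\{1,2\}$ and $L=\emptyset$.*

*Proof.* Given a two-counter machine, we define the following *main* states for its traces $w$.

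- The state $p_w$ belongs to player 2. Its successors are $[-1,0]$ and $g_{w\delta}$ for each trace $w\delta$.
- For non-empty $w$, the state $g_w$ belongs to player 1. Its successors are $Q_w$ and $p_w$.

As long as the edges to $[-1,0]$ and to the races are present, (V1) gives $v_1(p_w)\le0$ and $v_2(g_w)\le0$. Hence $v_2(p_w)=0$ and $v_1(g_w)=v_1(Q_w)$. By induction, these edges are never removed.

If $w$ is faulty, player 1 wins at $Q_w$ at a finite stage, and removes the edge from $g_w$ to $p_w$. Now consider the run through main states that follows an infinite computation. It is winning for both players. As long as its edges are present, all its states have value $(0,0)$, so none of its edges is ever removed.

Finally, an $E^*$-run that leaves the main states is losing for player 1 if it enters $[-1,0]$, and for player 2 if it enters a race. So both players win some run of $O^*(p_\varepsilon)$ if, and only if, the machine has an infinite computation. This is undecidable [11]. ∎

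*Proof of Theorem 3.1.* Only the hyperarithmetical bound remains. By König's lemma, $E^{\alpha+1}$ is uniformly arithmetical in $E^\alpha$, and the winning coalition problem is arithmetical in $E^*$. Since $E^*=E^{\omega\cdot2}$, the problem is hyperarithmetical. ∎

### 3.5 Three or more players

Let $\kappa=\omega_1^{CK}$. We use the following classical facts about the level $L_\kappa$ of the constructible hierarchy [3, 15].

- Functions defined by $\Sigma_1$ recursion over $L_\kappa$ are $\Sigma_1$ over $L_\kappa$.
- Every function from $\omega$ to $\kappa$ that is $\Sigma_1$ over $L_\kappa$ is bounded.
- A set of integers is hyperarithmetical exactly when it is in $L_\kappa$, and $\Pi^1_1$ exactly when it is $\Sigma_1$ over $L_\kappa$.

**Proposition 3.11.** *A recursive safety game has length at most $\kappa$, and $E^*$ is $\Sigma^1_1$, uniformly in the game.*

*Proof.* By König's lemma, $v^\alpha_i(s)=1$ exactly when, for every $d$, player $i$ can avoid $\mathrm{Bad}_i$ for $d$ steps from $s$ in $E^\alpha$. Similarly, $v^\alpha_i(s)=-1$ exactly when, for some $d$, all $E^\alpha$-paths of $d$ steps from $s$ reach $\mathrm{Bad}_i$. So the map $\alpha\mapsto E^\alpha$ on $\kappa$ is defined by $\Sigma_1$ recursion.

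If $\lambda$ is a limit, the finitely many edges within distance $d$ of $s$ are the same in $E^\lambda$ and in $E^\alpha$, for all large enough $\alpha<\lambda$. In particular, nobody dies at stage $\kappa$.

Assume that $v^\kappa_i(s)=1$. Let $\beta_0=0$, and let $\beta_{d+1}$ be the least $\alpha>\beta_d$ such that $i$ can avoid $\mathrm{Bad}_i$ for $d$ steps from $s$ in $E^\alpha$. These ordinals are below $\kappa$ and are defined by $\Sigma_1$ recursion, so $\lambda=\sup_d\beta_d<\kappa$. By the previous paragraph, $v^\lambda_i(s)=1$.

Every value of stage $\kappa$ is thus reached earlier, and no edge is removed at stage $\kappa$. The set $E\setminus E^*$ is $\Sigma_1$ over $L_\kappa$, hence $\Pi^1_1$. ∎

For the lower bound, fix a two-counter machine with a distinguished control state $q_f$. Call a finite computation *recurrent* if it extends to an infinite computation that visits $q_f$ infinitely often.

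As in [1], the machine can be chosen so that the set of recurrent computations is $\Sigma^1_1$-complete. It first guesses the index of a recursive tree over $\mathbb N$. It then guesses a branch entry by entry, and visits $q_f$ each time it has checked that the current prefix lies in the tree.

We add a player 3 with no bad state. He never removes an edge, and we keep writing values as pairs. The *main* states are the following, for traces $w$ (non-empty in the last three rows).

| State | Owner | Successors |
|---|---|---|
| $p_w$ | 3 | $[1,1]$, and $g_{w\delta}$ for each trace $w\delta$ |
| $g_w$ | 2 | $R_w$, and $f_w$ if $w$ ends in $q_f$, or else $p_w$ |
| $f_w$ | 1 | $[0,0]$ and $f'_w$ |
| $f'_w$ | 2 | $[0,0]$ and $p_w$ |

By Section 3.3, this is a pushdown game. At each visit to $q_f$, players 1 and 2 each have an exit, which they give up only once they are sure to win.

**Lemma 3.12.** *A finite computation $w$ is recurrent if, and only if, $v^*_1(p_w)\neq1$.*

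*Proof.* Assume that $w$ is recurrent, and let $\pi$ be the run from $p_w$ through main states that follows a witnessing computation. We show by induction that the edges of $\pi$, and the edges from $\pi$ to $[0,0]$, are never removed.

Assume that they are present at stage $\alpha$. Values on $\pi$ are non-negative, since $\pi$ is winning for everybody. From any state of $\pi$, the opponents of a player $i\in\{1,2\}$ can follow $\pi$ up to the next state of type $f$ or $f'$ that they own, and then move to $[0,0]$. Player $i$ can leave $\pi$ earlier only for a state where his value is $0$: either $[0,0]$ or, for player 2, a race $R_u$ with $u$ not faulty. So all states of $\pi$ have value $(0,0)$, and the edges are kept. In particular $v^*_1(p_w)=0$.

For the converse, call a main state *won* if its final value for player 2 is $1$. Its final value for player 1 is then $1$ as well. Indeed, an $E^*$-run from it either stays in the main states, or leaves them through a state with $v_2^*=1$, and such a state has final value $(1,1)$. We note two consequences.

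1. If $u$ is faulty, then $g_u$ is won, by Lemma 3.5.
2. If $u$ ends in $q_f$ and $p_u$ is won, then so are $f'_u$, $f_u$ and $g_u$. For $f_u$, player 1 has final value $1$ there, so the edge to $[0,0]$ is removed.

On non-recurrent computations, the relation "properly extends and ends in $q_f$" is well-founded. We show by induction along it that $p_w$ is won.

Let $Z$ contain all states with $v^*_2=1$, the states $p_u$ for computations $u$ extending $w$, and the states $g_u$ for computations $u$ properly extending $w$. By item 1, all successors of such a $p_u$ are in $Z$. Consider such a $g_u$ that is not won. By item 2 and the induction hypothesis, $u$ does not end in $q_f$. The edge from $g_u$ to $p_u$ is then in $E^*$, because player 2 never dies at $p_u$, which has the successor $[1,1]$.

So player 2 can stay in $Z$ in the graph $(V,E^*)$, and $Z$ contains no state of $\mathrm{Bad}_2$. Hence $p_w$ is won. ∎

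*Proof of Theorem 3.2.* By Propositions 3.4 and 3.11, the length is at most $\kappa$. The winning coalition problem asks for an $E^*$-run with an arithmetical property, so it is in $\Sigma^1_1$.

In the game above, some run of $O^*(p_w)$ is losing for player 1 exactly when $v^*_1(p_w)\ne1$. Lemma 3.12 thus gives $\Sigma^1_1$-hardness. If this game had length below $\kappa$, then $E^*$ would be in $L_\kappa$, and the set of recurrent computations would be hyperarithmetical. So its length is $\kappa$. ∎

## 4 Prefix-independent objectives

The main result of this section is the following.

**Theorem 4.1.** *Let $G$ be a game with finitely many states and arbitrary prefix-independent winning conditions. Let $\ell$ be the largest number of distinct states on a run. Then $G$ has length at most $2\ell$. In particular, $S^*=S^{2|V|}$.*

Edges no longer describe the outcomes completely, since a run may be eliminated while all its edges remain. We first characterize the outcomes. We then show that the rounds can be charged to the states, two rounds per state.

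### 4.1 Characterizing outcomes of admissible strategies

In this subsection the conditions are prefix-independent, and the graph may be infinite. We write $v^n_i(s)$ for $\mathrm{val}^n_i$ of the history consisting of $s$ alone. We define $E^{n+1}$ from $E^n$ and $v^n$ as in Section 3.1.

For a run $\rho$, let $\mathrm{Dev}^n_i(\rho,k)$ be the set of states to which the other players can deviate from position $k$ on:
$$\mathrm{Dev}^n_i(\rho,k)=\{t\mid\exists l\ge k:\ \rho_l\notin V_i,\ t\in E^n(\rho_l),\ t\neq\rho_{l+1}\}.$$
Player $i$ *rejects* $\rho\in O^n$ at stage $n$ if the following equation fails for some $k$:
$$v^n_i(\rho_k)=\bigsqcup\Big(\{\mathrm{pay}_i(\rho)\}\cup\{v^n_i(t)\mid t\in\mathrm{Dev}^n_i(\rho,k)\}\Big).\tag{1}$$
On a losing run of constant value $0$, the equation asks for infinitely many occasions of help. This is the role of the "Help!"-states in [5].

**Proposition 4.2.** *For every $n\in\mathbb N$:*

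(a) *Each set $O^n(s)$ is non-empty. A run $s\rho$ is in $O^n$ if, and only if, $(s,\rho_0)\in E^n$ and $\rho\in O^n$. In particular, the $n$-feasible histories are the $E^n$-histories.*

(b) *For every $E^n$-history $h$ with last state $t$, we have $\mathrm{val}^n_i(h)=v^n_i(t)$.*

(c) *A run $\rho\in O^n$ is compatible with a strategy of $S^{n+1}_i(\rho_0)$ if, and only if, player $i$ does not reject it at stage $n$.*

*Moreover, (V1) and (V2) hold at finite stages.*

*Proof.* Item (a) is clear for $n=0$. We assume (a) up to $n$, and (b) and (c) below $n$. We prove (b) and (c) at $n$, and (a) at $n+1$.

By Lemma 2.4(b), whenever $O^{m+1}(s)$ is non-empty:
$$\text{if } v^m_i(s)\ne0, \text{ then all runs of } O^{m+1}(s) \text{ have this payoff, and } v^{m+1}_i(s)=v^m_i(s).\tag{2}$$

Call a strategy of $i$ from $s$ *$m$-good* if, among the compatible runs of $O^m(s)$, one is winning when $v^m_i(s)\ge0$, and all are winning when $v^m_i(s)=1$. Let $\sigma|_h$ be the strategy that $\sigma$ induces from the last state of $h$, once $h$ has been played. If (a) and (b) hold below $r$, then Lemma 2.4(b) and prefix independence give:
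$$\sigma\in S^r_i(s)\iff\sigma|_h\text{ is $m$-good for all $m<r$ and all compatible $E^m$-histories $h$}.\tag{3}$$

*Item (b).* Let $\sigma\in S^n_i(s)$ be compatible with $h$. By (3), $\sigma|_h\in S^n_i(t)$. Conversely, replace $\sigma|_h$ by any $\tau\in S^n_i(t)$. For each $m<n$, these two strategies give the same set of payoffs in $O^m(t)$, namely the one determined by $v^m_i(t)$. Goodness at the prefixes of $h$ is thus unaffected, and the new strategy is in $S^n_i(s)$. This proves (b), and makes (3) available for $r=n+1$.

*Non-emptiness.* For each $t$ with $v^n_i(t)\neq0$, choose $\sigma_t\in S^n_i(t)$ attaining this value. It is undominated, since either it always wins or no strategy ever does. For each $t$ with $v^n_i(t)=0$, choose a run $\pi_t\in O^n(t)$ that is winning for $i$.

We define a strategy $\sigma$ in phases. A phase that starts in a state $t$ of non-zero value plays $\sigma_t$ forever. A phase that starts in a state $t$ of value $0$ follows $\pi_t$, until the history leaves $\pi_t$ or reaches a non-zero value. A new phase then starts.

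Condition (3) holds during phases of the first kind, since it holds for $\sigma_t$. During the other phases, the current state has value $0$ at all stages up to $n$, by (2). So it suffices to find one compatible winning run of $O^n$. The rest of $\pi_t$ is a winning run of $O^n$, so it meets no value $-1$. Either it is compatible with $\sigma$, or it reaches a first state $t'$ of value $1$, from which we continue with a run of $O^n$ compatible with $\sigma_{t'}$. Hence $\sigma\in S^{n+1}_i(s)$.

*Item (c).* Let $\sigma\in S^{n+1}_i(\rho_0)$ be compatible with $\rho$. The compatible runs of $O^n$ that extend $\rho_0\cdots\rho_k$ are $\rho$ itself and those that take a deviation counted in $\mathrm{Dev}^n_i(\rho,k)$. Lemma 2.4(b) and item (b) then give (1).

Conversely, assume (1) for all $k$. Since $\rho\in O^n$, the corresponding equations also hold at all stages $m<n$. Let $\sigma$ follow $\rho$, and switch to a strategy of $S^{n+1}_i(t)$ when the history first leaves $\rho$, for a state $t$. The equations give (3) on the prefixes of $\rho$, and (3) holds elsewhere by construction.

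*Item (a) at $n+1$.* By (c), $O^{n+1}$ consists of the runs of $O^n$ that nobody rejects. If (1) holds at position $k+1$, then at position $k$ it reads
$$v^n_i(\rho_k)=v^n_i(\rho_{k+1})\ \text{ if }\rho_k\in V_i,\qquad v^n_i(\rho_k)=\bigsqcup_{t\in E^n(\rho_k)}v^n_i(t)\ \text{ otherwise}.\tag{4}$$
The second identity involves only the state $\rho_k$. It is true at every state, because every state starts a run of $O^{n+1}$. The first identity says that the edge is in $E^{n+1}$. This proves (a).

The second identity is also one half of (V1), and the other half follows from (b). Finally, (V2) follows from (V1) and (2). ∎

### 4.2 Bounding the number of rounds

From now on the graph is finite. A state $s$ is *settled at $n$* if $O^{n+1}(s)=O^n(s)$.

**Lemma 4.3.** *If $s$ is settled at $n$, then $S^{n+1}(s)=S^*(s)$. The values at $s$ and the edges from $s$ are the same at all stages from $n$ on, and the states of $E^n(s)$ are settled at $n$.*

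*Proof.* For $\sigma\in S^{n+1}_i(s)$, we have $\mathrm{val}^{n+1}(\sigma,h)=\mathrm{val}^n(\sigma,h)=\mathrm{val}^n_i(h)$ at every feasible compatible history. This does not depend on $\sigma$, so Lemma 2.4(b) gives $S^{n+2}(s)=S^{n+1}(s)$ and the claim on values. The other claims follow from Proposition 4.2(a). ∎

A state $s\in V_i$ is *open at $n$* if $n=0$ or $v^{n-1}_i(s)=0$. By (V2), a state that is not open at $n$ is never open again, and loses no edge at stage $n$ or later. A state is *active at $n$* if it is open and not settled.

By Lemma 4.3, a strongly connected component $C$ of $(V,E^n)$ is either entirely settled at $n$ or entirely unsettled. Its *exits* are the $E^n$-successors of its states that lie outside $C$. We use three further terms.

- $C$ is a *front at $n$* if it is unsettled and its exits are settled at $n$.
- A front is *clean* if its exits were already settled at $n-1$. For $n=0$, this means that it has no exit.
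- Stage $n$ is *quiet* for $C$ if every state of $C$ that is open at $n$ is still open at $n+1$.

**Lemma 4.4.** *Let $C$ be a front at $n$. Let $\rho\in O^n\setminus O^{n+1}$ start in $C$, and use edges of $E^{n+1}$ until it has left $C$. Then $\rho$ stays in $C$, and any player who rejects it at stage $n$ owns a state of $\rho$ that is open at $n$. In particular, every front contains an active state.*

*Proof.* If $\rho$ reached an exit, its suffix would be in $O^{n+1}$, and so would $\rho$, by Proposition 4.2(a). A player who owns no state of $\rho$ does not reject it, since it is compatible with all his strategies. If he owns a state $\rho_k$ that is not open, then his equation (1) holds from position $k$ on, by (2) and (V2). It then holds at earlier positions by (4).

A front without an open state would lose no edge, hence no run, and so would be settled. ∎

**Lemma 4.5.** *Let $C$ be a front at $n$.*

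(a) *A state of $C$ that is open at $n+1$ keeps its edges into $C$ at stage $n$. So if stage $n$ is quiet, then at $n+1$ the set $C$ is either settled or a clean front.*

(b) *If $C$ is still a front at $n+1$, and both stages are quiet, then $C$ is not clean at $n$ and has at least two open states.*

*Proof.* (a) The owner has value $0$ at that state. By (V1), no successor has value $1$ for him. No successor in $C$ has value $-1$, since that value propagates along $E^n$ and would come back to the state.

(b) A front that is clean at a quiet stage loses no edge at that stage. For inner edges, this is (a). An exit edge from an open state joined two equal values at the previous stage, and neither has changed. In particular, $C$ loses no edge at stage $n+1$.

Since $C$ is unsettled at $n+1$, Lemma 4.4 gives a run $\rho\in O^{n+1}$ inside $C$ that is rejected at stage $n+1$ by the owner $i$ of an open state. The set $C$ is strongly connected in $E^{n+2}$, so by (V2) player $i$ has value $0$ throughout $C$ at both stages. His values at the exits have not changed either.

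Yet he did not reject $\rho$ at stage $n$, so his sets of deviations have changed. Hence a state of $C$ that he does not own lost an edge at stage $n$. This is a second open state, and $C$ was not clean at $n$. ∎

**Lemma 4.6.** *Let $C$ be a front at $m$ and at $m+1$, with stage $m$ quiet. Assume that exactly one state $c\in C$ is active at $m+1$ and not at $m+2$. Then no state of $C$ is settled at $m+2$.*

*Proof.* Let $X$ be the set of states of $C$ settled at $m+2$, and assume that it is non-empty. No state of $X$ other than $c$ is open at $m$. If stage $m+1$ were quiet, Lemma 4.5(a) would give $X=C$, contradicting Lemma 4.5(b).

So the owner $j$ of $c$ has $v^m_j(c)=0\neq v^{m+1}_j(c)$. The other states of $C$ keep their edges into $C$ at stage $m+1$, by Lemma 4.5(a). Hence $c$ is reachable in $E^{m+2}$ from every state of $C$, and so $c\in X$.

Take $\sigma\in S^{m+2}_j(c)$. By Lemma 2.4(b), $\mathrm{val}^m(\sigma,c)\neq\mathrm{val}^{m+1}(\sigma,c)$. So some run $\rho\in O^m\setminus O^{m+1}$ is compatible with $\sigma$.

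By induction along $\rho$, until it has left $C$ it stays in $X$ and uses edges of $E^{m+2}$. At $c$, this holds because $\sigma\in S^{m+2}_j(c)$ and the history so far is $(m+2)$-feasible. At the other states of $X$, it holds because they are not open at $m$.

By Lemma 4.4, $\rho$ stays in $X$, and $j$ rejects it at stage $m$. This contradicts Proposition 4.2(c), since $\rho$ is compatible with $\sigma$. ∎

*Proof of Theorem 4.1.* Let $D$ be a strongly connected component of $(V,E)$. Let $n$ be a stage at which all states outside $D$ that are reachable from $D$ are settled, and let $a$ be the number of states of $D$ active at $n$.

We show by induction on $a$ that all of $D$ is settled at $n+2a$, and already at $n+2a-1$ if $D$ contains a clean front at $n$.

If $D$ is not entirely settled, then a lowest unsettled component of $E^n$ inside $D$ is a front, and $a\ge1$ by Lemma 4.4. Choose a front $C\subseteq D$, clean if possible. Let $n+r$ be the first stage at which some of its active states have become inactive, and let $d$ be their number.

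By Lemma 4.5(a), $C$ is a front at all stages from $n$ to $n+r-1$, and is clean from $n+1$ on. The stages from $n$ to $n+r-2$ are quiet. By Lemma 4.5(b), we have $r\le3$, and $r\le2$ if $C$ is clean at $n$. There are two cases.

- If $r=1$ or $d\ge2$, the induction hypothesis shows that $D$ is settled at $n+r+2(a-d)\le n+2a-1$.
- Otherwise, Lemma 4.6 applies with $m=n+r-2$. A lowest component of $E^{n+r}$ inside $C$ is then a clean front at $n+r$. So $D$ is settled at $n+r+2(a-1)-1$. This is $n+2a-1$ if $r=2$, and $n+2a$ if $r=3$.

This proves the claim. A bottom component $D$ of $(V,E)$ is, at stage $0$, either settled or a clean front. It is thus settled at $2|D|-1$. Any other component $D$ is settled at most $2|D|$ stages after the components below it.

Along any chain of components, a single run can visit all the states. So every state is settled at $2\ell-1$, and Lemma 4.3 gives $S^{2\ell}=S^*$. ∎

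## 5 Example: a star of players

The following Büchi game shows that the factor $2$ is necessary. The players are $0,1,\dots,k$, with $k\ge2$. For $1\le m\le k$, player $m$ owns a state $x_m$. Player 0 owns a hub $c$, states $e_1,\dots,e_k$ and a sink $\top$. The edges are
$$c\to x_m,\qquad x_m\to c,\qquad x_m\to e_m,\qquad e_m\to e_m,\qquad e_m\to\top,\qquad\top\to\top.$$
The Büchi set of player 0 consists of $\top$ and all the $e_l$. That of player $m\geq1$ consists of $\top$, the $e_l$ with $l\neq m$, and the $x_l$ with $l\ge m$. Here $\ell=k+3$ and $|V|=2k+2$.

**Proposition 5.1.** *This game has length at least $2k-1=2\ell-7$.*

*Proof.* Nothing is ever eliminated from $e_m$. Its value is $0$ for player $m$ and $1$ for everybody else.

Let $C=\{c,x_1,\dots,x_k\}$, and let $X_m$ be the set of runs inside $C$ that visit $\{x_m,\dots,x_k\}$ infinitely often. For $l\geq1$, let $\sigma_l$ be the strategy of player $l$ that always returns to $c$. We show by induction on $m\le k$ that at stage $2m-2$:

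- the missing edges are exactly the $x_l\to e_l$ with $l<m$;
- the outcomes inside $C$ form the set $X_m$;
- every $\sigma_l$ has survived.

This is clear for $m=1$. Assuming it for $m$, we compute the values on $C$.

A player $l$ with $1\le l\le m$ has value $1$, since $\sigma_l$ wins all compatible outcomes. A player $l>m$ has value $0$: he wins $(c\,x_k)^\omega$, but he cannot prevent the losing run $(c\,x_m)^\omega$, and $e_l$ has value $0$ for him. Player 0 has value $0$, since he wins through $e_k$ but always loses against $(\sigma_l)_l$. By (3), every $\sigma_l$ survives this stage.

The only edge removed at stage $2m-2$ is thus $x_m\to e_m$. No run of $X_m$ is rejected. Indeed, players $1,\dots,m$ win it, the hub offers players $l>m$ a deviation of value $0$, and the edges $x_l\to e_l$ with $l\ge m$ offer player 0 a deviation of value $1$.

If $m<k$, the values at stage $2m-1$ are the same, for the same reasons. No edge is removed and every $\sigma_l$ survives. But on the runs of $X_m\setminus X_{m+1}$, player 0 now has no deviation from some point on, and he rejects them. The runs of $X_{m+1}$ are kept. This completes the induction.

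The edge $x_k\to e_k$ is therefore removed at stage $2k-2$, and the length is at least $2k-1$. ∎

In this game, for $m<k$, all values are the same at stages $2m-2$ and $2m-1$, and they change again at stage $2m$. Counting changes of values, as is done in [5], is therefore not by itself enough to bound the length. Theorem 4.1 implies the bound $|P|\cdot|V|$ stated there whenever $|P|\geq2$.

## 6 Weak objectives

A *weak Muller* condition depends only on the set of states that a run visits. Safety and reachability conditions are special cases; here bad sets need not be closed under successors.

**Corollary 6.1.** *On a finite graph, the length is at most $2(|P|+1)|V|$ if each player has a safety or reachability condition. It is at most $|V|(|V|+1)$ for weak Muller conditions.*

*Proof.* Record in the state the players whose bad or target set has been visited or, in the second case, the set of visited states. This leaves the tree of histories from each initial state unchanged, and makes the conditions prefix-independent. The recorded set only grows. So a run visits at most $(|P|+1)|V|$ distinct states in the first case, and $1+2+\dots+|V|$ in the second. Apply Theorem 4.1. ∎

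For safety conditions, the bound given in [5] is $|P|\cdot|E|$. The next example explains why Section 3 is restricted to safety.

**Example 6.2.** Let each of two players try to reach a sink that is not bad for him. The timers behave as before, since all their runs end in sinks. Let $u_n$ belong to player 1, with successors $u_{n+1}$ and $D^1_n$.

At every finite stage, player 1 has value $0$ at each $u_n$, because the timers of large index still have value $0$. By Proposition 4.2, he rejects the run $u_0u_1u_2\cdots$ at stage $0$, and he removes the edge to $D^1_n$ at stage $n$. So in this one-counter reachability game, no profile from $u_0$ survives $\omega$ rounds.

## 7 Conclusion

On finite graphs with prefix-independent objectives, the elimination of dominated strategies takes at most two rounds per state, however many players there are. For safety objectives on pushdown graphs, its largest possible length is $\omega\cdot2$ with two players and $\omega_1^{CK}$ with three. The negative results rest on the fact that a player's choice can reveal which of two eliminations finished first.

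Several questions remain open. In terms of $|V|$ alone, the largest length of a finite game with prefix-independent objectives lies between $|V|-3$ and $2|V|$, for even $|V|\ge6$. We do not know the largest length of pushdown Büchi or parity games, nor whether the winning coalition problem is decidable for one-counter safety games.
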